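\documentclass[letterpaper, 10 pt, conference, final]{ieeeconf}
\usepackage{amssymb,amsmath,mathtools,cite}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\begin{document}

\title{A sharp cube-root law for the time--propellant Pareto front of long planar low-thrust transfers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound how fast the Pareto front between flight time and propellant can fall for a low-thrust spacecraft confined to a shell around a uniformly rotating asteroid. For transfers with bounded initial speed and velocity increment, advancing the deadline by a small fraction $\eta$, and by at least one time unit, raises the least velocity increment by at most $C\eta^{1/3}$ in the planar model and $C\eta^{1/5}$ in the spatial model. The constant is independent of the flight time, the target, and the distribution of the asteroid's mass within a given ball. Our main result is that the planar exponent is sharp. For every small $\eta$ and every sufficiently long deadline, we construct a slowly spinning ball of nearly uniform density and a planar transfer that requires an additional $c\eta^{1/3}$. This determines, for long planar transfers, the worst-case propellant wasted by a trajectory that is weakly Pareto optimal up to a relative error in time. Sharpness of the spatial exponent remains open.
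\end{abstract}

\section{Introduction}

Hamilton-Jacobi methods can compute all compromises between competing control objectives at once \cite{Kumar2010, Desilles2019}. In \cite{Vertovec2021}, Vertovec, Ober-Bl\"obaum and Margellos extend this approach to the case where the flight time is unbounded and is itself an objective. They apply it to a low-thrust spacecraft near a rotating asteroid, show that the reconstructed trajectories are weakly Pareto optimal, and compute the front of the planar model. Problems in Bolza form are treated in \cite{Vertovec2022}.

How much these guarantees are worth depends on how steep the front can be. A computation covers a finite range of flight times, and a much cheaper transfer might lie just beyond it. Likewise, a weakly Pareto optimal trajectory might sit at the top of a vertical drop and waste much of its propellant. The Lipschitz estimate in \cite{Vertovec2021} does not exclude either possibility: its constant grows exponentially with the flight time, and it concerns the value function rather than the zero level set. The dependence of consumption on burn and transfer times has been studied for a point mass \cite{Robbins1966, Gergaud2007}, but we know of no bound on the steepness of the front that is uniform in the horizon and in the gravity field.

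We give such a bound. For long transfers of bounded cost, changing the deadline by a small fraction $\eta$ changes the least velocity increment by $O(\eta^{1/3})$ in the plane and by $O(\eta^{1/5})$ in space. We then show that the planar bound is attained, up to a constant, by Newtonian fields of slowly spinning bodies with positive density.

The general bound is proved by removing a nearly closed loop from a long trajectory. This idea was used for Earth-Moon transfers by Bollt and Meiss \cite{Bollt1995}, and the counting is of the kind used in quantitative recurrence \cite{Boshernitzan1993}. We carry it out under a thrust limit, a varying mass and active state constraints. The example takes most of the paper. It relies on the Minkowski geometry of the space of Kepler orbits, as described by Bor and Jackman \cite{Bor2021}. In that geometry an averaged potential is, up to a factor, a superposition of plane waves in the sense of Whittaker \cite{Whittaker1903}. We use this to concentrate the secular drift on prescribed curves of orbits.

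The paper has five sections. Section II describes the model. Section III states the results and proves the general bound. Section IV constructs the example, and Section V lists the remaining questions. Four technical lemmas are proved in the appendices.

\section{Modeling}
\subsection{Spacecraft equations of motion}
We use the dynamics of \cite{Vertovec2021}, with the gravitational parameter set to one. An asteroid is a probability measure $M$ supported in the ball $|q|\le R$, spinning with angular velocity $\Omega=\omega e_z$. Let
\begin{equation*}
U(q)\coloneqq\int\frac{dM(q')}{|q-q'|},\qquad W\coloneqq U+\tfrac12|\Omega\times q|^2 .
\end{equation*}
In the body frame the state $x=(q,v)$ obeys
\begin{equation}
\dot q=v,\qquad \dot v=\nabla W(q)-2\Omega\times v+a,
\label{eq:dyn}
\end{equation}
where $a$ is the measurable thrust acceleration. The \emph{cost} up to time $t$ is the velocity increment $w(t)\coloneqq\int_0^t|a|$. The mass is $m_0e^{-w/v_{\mathrm{exhaust}}}$, so minimizing the cost minimizes the propellant. A bound on the thrust force becomes
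\begin{equation}
|a(t)|\le A\,e^{w(t)/v_{\mathrm{exhaust}}},
\label{eq:thrust}
\end{equation}
where $A$ is the maximal thrust divided by $m_0$.

We write $d=3$ for this spatial model. In the planar model, $d=2$, the asteroid is symmetric about its equatorial plane and $q,v,a$ lie in that plane. The computations of \cite{Vertovec2021, Vertovec2022} are planar.

\subsection{State constraints}
A trajectory on $[0,t_f]$ is \emph{admissible} if it satisfies \eqref{eq:dyn} and \eqref{eq:thrust}, starts at a given state $x_0$, ends in a given target set $\mathcal C\subset\mathbb R^{2d}$, and remains in the shell
\begin{equation*}
\rho_{\min}\le\rho\coloneqq|q|\le\rho_{\max}.
\end{equation*}
As in \cite{Vertovec2022}, the target does not restrict the mass. We omit the dry mass, which only discards the part of the front above a fixed cost. No convexity or inward pointing condition is needed.

\begin{assumption}
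We fix numbers $0<R<\rho_{\min}<\rho_{\max}$, $\bar\omega,A,\bar V>0$ and $\bar v\ge\sqrt{2/\rho_{\min}}$, called the \emph{data}. The spin satisfies $0\le\omega\le\bar\omega$, and the initial speed is at most $\bar v$.
\end{assumption}

Unless stated otherwise, constants depend only on the data. On a fixed neighborhood of the shell, each derivative of $W$ is bounded by such a constant. Since $\frac{d}{dt}(\frac12|v|^2-W)=v\cdot a$, so is the speed of every admissible trajectory of cost at most $\bar V+1$.

\section{Optimal Control Problem}
For a deadline $T$, let
\begin{equation*}
V(T)\coloneqq\inf\{w(t_f):\ \text{admissible},\ t_f\le T\},
\end{equation*}
with $\inf\emptyset=\infty$. The graph of this nonincreasing function, with its jumps filled in, bounds the set of attainable pairs of deadline and budget. It contains the Pareto front.

\subsection{Pareto optimality}
Our first result bounds from below the part of the front that lies beyond a given horizon.

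\begin{theorem}
Let $d\in\{2,3\}$. There is a constant $C$ such that, for every asteroid, initial state and target, if $V(T)\le\bar V$ and $1/T\le\eta\le1/C$, then
\begin{equation*}
V(T)\ge V\big((1-\eta)T\big)-C\eta^{1/(2d-1)} .
\end{equation*}
\label{thm:bound}
\end{theorem}

In particular $V((1-\eta)T)$ is finite. The main result is the converse in the plane.

\begin{theorem}
Let $d=2$. There are constants $c,\eta_0>0$ with the following property. For each $\eta\in(0,\eta_0]$ there are an initial state and a target ball such that, for every sufficiently large $T$, some asteroid gives $V(T)\le\bar V/2$ and
\begin{equation*}
V(T)\le V\big((1-\eta)T\big)-c\,\eta^{1/3} .
\end{equation*}
The asteroid is the ball of radius $R$ with a positive polynomial density. For fixed $\eta$, this density differs from a constant by $O(1/T)$, and the spin may be any number between zero and a positive bound of order $T^{-2}$.
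\label{thm:sharp}
\end{theorem}

These theorems measure how far weak Pareto optimality can be strengthened.

\begin{definition}
An admissible trajectory with flight time $t_f$ and cost $w$ is \emph{$\eta$-weakly Pareto optimal} if $w\le V((1-\eta)t_f)$. Its \emph{waste} is $w-V(t_f)$.
\end{definition}

A trajectory is weakly Pareto optimal, in the sense of \cite{Vertovec2021}, if no other is both faster and cheaper. It is then $\eta$-weakly Pareto optimal for every $\eta\in(0,1)$.

\begin{corollary}
(a) If $1/t_f\le\eta\le1/C$, an $\eta$-weakly Pareto optimal trajectory of cost at most $\bar V$ has waste at most $C\eta^{1/(2d-1)}$. If it is weakly Pareto optimal, its waste is at most $Ct_f^{-1/(2d-1)}$.

(b) For small $\eta$ and large $T$, the planar problems of Theorem \ref{thm:sharp} have $\eta$-weakly Pareto optimal trajectories with $t_f>(1-\eta)T$, cost at most $\bar V$, and waste at least $c\eta^{1/3}/4$.
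\label{cor:waste}
\end{corollary}

\subsection{Lower bound on the front}
Multiply $W$ by a fixed cutoff that equals one near the shell and vanishes near the ball $|q|\le R$ and near infinity. This does not affect admissible trajectories. Let $f$ be the resulting vector field \eqref{eq:dyn} with $a=0$, and let $\phi^t$ be its flow. Fix a constant $h\in(0,1/3]$ such that
\begin{equation}
\|D\phi^\sigma-I\|\le\tfrac12\quad\text{for }|\sigma|\le3h .
\label{eq:flow}
\end{equation}
By variation of constants, every controlled trajectory satisfies
\begin{equation}
|x(t+\sigma)-\phi^\sigma x(t)|\le\tfrac32|w(t+\sigma)-w(t)|
\label{eq:voc}
\end{equation}
for $|\sigma|\le3h$.

Consider an admissible trajectory of cost at most $\bar V+1$, and extend $a$ by zero. Call $t$ \emph{$\delta$-quiet} if $\int_{t-r}^{t+r}|a|\le\delta r$ for all $r>0$. Call $t$ \emph{good} if both $t$ and $t+2h$ are $\delta$-quiet. By the Vitali covering lemma, the times that are not good have measure at most $12(\bar V+1)/\delta$.

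\begin{lemma}
There are constants $C_1\ge1$ and $b_*>0$ with the following property. Let $\sigma\in[h,3h]$, and let $t'\in[0,t_f-\sigma]$ and $t''\in[\sigma,t_f]$ be $\delta$-quiet times with $|x(t'')-\phi^\sigma x(t')|\le4\delta$. Then for every $b\in[C_1\delta,b_*]$ there is a trajectory in the shell from $x(t')$ to $x(t'')$ with duration $\sigma$, cost exactly $b$, and $|a|\le A$.
\label{lem:bridge}
\end{lemma}

The proof is in Appendix \ref{app:bridge}. We call such a trajectory a \emph{bridge}. If $t\in[0,t_f-2h]$ is good, the window $[t,t+2h]$ costs at most $\delta$, and by \eqref{eq:voc} it can be replaced by a bridge.

\emph{Proof of Theorem \ref{thm:bound}:}
Put $s=\eta T\ge1$ and $\delta=C_2\eta^{1/(2d-1)}$. We choose $C_2\ge1$ below, and then take $C$ large, so that $\delta$ is small and $T$ is large. Take an admissible trajectory with $t_f\le T$ and cost at most $V(T)+\delta$. We may assume $t_f>T-s$.

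Since $1/\delta\le T^{1/3}$, the good times in $[1,t_f-2]$ have measure at least $T/4$. A maximal $2s$-separated subset $t_1<t_2<\cdots$ of them has at least $1/(16\eta)$ elements. Reserve the first $M_0\coloneqq\lceil2(\bar V+1)/b_*\rceil$. At least $1/(32\eta)$ remain, and for each of these we set $x_i=x(t_i)$ and
\begin{equation*}
Z_i\coloneqq\{\phi^\sigma y:\ |y-x_i|\le\delta,\ |\sigma|\le h/2\}.
\end{equation*}
By \eqref{eq:flow}, $Z_i$ contains the $\delta/2$-neighborhood of an orbit segment whose ends are at least $h|f(x_i)|/2$ apart. Its volume is therefore at least a constant times $\delta^{2d-1}(|f(x_i)|+\delta)$. On $Z_i$ we also have $|v|\le|f|=O(|f(x_i)|+\delta)$. Hence
\begin{equation*}
\int_{Z_i}\frac{dq\,dv}{|v|}\ge c'\delta^{2d-1}=c'C_2^{2d-1}\eta
\end{equation*}
for a constant $c'>0$. All $Z_i$ lie in a fixed bounded set, on which $1/|v|$ is integrable because $d\ge2$. If $C_2$ is large, two of them meet, say $Z_i$ and $Z_j$ with $i<j$. By \eqref{eq:flow} and \eqref{eq:voc}, there is $\sigma\in[-h,h]$ with
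\begin{equation*}
|x(t_j+2h)-\phi^{2h+\sigma}x(t_i)|\le4\delta .
\end{equation*}
Replace the piece on $[t_i,t_j+2h]$ by a bridge of cost $C_1\delta$. This saves at least $2s-h\ge s$ units of time.

The spacecraft may now be too heavy for its later burns. Let $w_*$ be the cost of the removed piece, and replace each reserved window by a bridge of cost $w_*/M_0+C_1\delta\le b_*$. Together these replacements add between $w_*$ and $w_*+M_0C_1\delta$. At every retained instant the accumulated cost is then at least its original value, so \eqref{eq:thrust} holds. On the bridges $|a|\le A$. The new trajectory is admissible, and
\begin{equation*}
V(T-s)\le V(T)+\delta+(M_0+1)C_1\delta .\tag*{$\blacksquare$}
\end{equation*}

\emph{Proof of Corollary \ref{cor:waste}:}
Part (a) is Theorem \ref{thm:bound} with $T=t_f$, taking $\eta=1/t_f$ for its last claim. For (b), let $b=c\eta^{1/3}$ and take an admissible trajectory with $t_f\le T$ and cost at most $V(T)+b/4$. Then $t_f>(1-\eta)T$. For large $T$ it has a good window with $\delta=b/(4C_1)$. Replacing that window by a bridge of cost $b/2$ adds between $b/4$ and $b/2$ without changing $t_f$. The waste is at least $b/4$, while the cost is below $V((1-\eta)T)\le V((1-\eta)t_f)$. \hfill$\blacksquare$

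\section{Averaged Approximation and Sharpness}
We now prove Theorem \ref{thm:sharp}, so $d=2$ throughout. Planar Kepler ellipses form a three-dimensional space, in which a small perturbation of gravity causes a slow drift at constant energy. We concentrate this drift on $N$ arcs at different energies. Each arc has length of order $N$, and the strands are of order $1/N$ apart. The cheapest transfer must follow all the arcs, which takes a scaled time of order $N^2$. A small multiple of $1/N$ in additional cost does not pay for any shortcut, and saves only $O(1/N)$ of scaled time. This gives $\eta\asymp N^{-3}$.

\subsection{Averaged dynamics}
A state with polar angle $\theta$ and angular momentum $L=(q\times v)\cdot e_z>0$ lies on the Kepler conic
\begin{equation*}
1/\rho=n_\theta\cdot p,\qquad n_\theta\coloneqq(\cos\theta,\sin\theta,1).
\end{equation*}
The elements $p\in\mathbb R^3$ and the angle $\theta$ are coordinates for the state. We have $p_3=L^{-2}$, and the Kepler energy is $E=(p_1^2+p_2^2-p_3^2)/(2p_3)$. The ellipses of a given energy lie on the hyperboloid $p_1^2+p_2^2-(p_3+E)^2=-E^2$, which is spacelike for the Lorentz metric $dp_1^2+dp_2^2-dp_3^2$ \cite{Bor2021}.

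Near a noncircular ellipse we can also use the coordinates $(E,v_p,g)$, where $v_p$ is the speed at pericenter and $g$ is the polar angle of the pericenter. Fix a box
\begin{equation*}
\mathcal B\coloneqq\{|E-E_0|,\ |v_p-v_0|,\ |g|\le6\lambda\}
\end{equation*}
of noncircular ellipses lying in the open shell. Let $\mathcal B'$ be the concentric box with $5\lambda$ in place of $6\lambda$.

The matrix $G(p,\theta)\coloneqq\partial p/\partial v$ has range $n_\theta^\perp$. Hence the convex hull of all vectors $G(p,\theta)a$ with $|a|\le1$ is the unit ball of a norm $\|\cdot\|_p$, which is Lipschitz in $p$. This is the classical cost of small impulsive transfers \cite{Marec1979}. Lengths and the distance $\dist$ in $\mathcal B$ refer to this norm unless stated otherwise. We use three facts.
\begin{enumerate}
\item[(F1)] $\dist$ is within a constant factor $K\ge1$ of the maximum norm in the coordinates $(E,v_p,g)$.
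\item[(F2)] A curve in $\{v_p\le v_*\}$ has length at least $|\Delta E|/v_*$, because $\nabla E\cdot Ga=v\cdot a$.
\item[(F3)] A tangential impulse at pericenter traces a curve with $g$ and $E-v_p^2/2$ constant and length at most $|\Delta v_p|$.
\end{enumerate}

Let $\langle\cdot\rangle$ denote the time average over the ellipse $p$. A smooth function $\Phi$ on the planar shell has the \emph{drift} $X_\Phi(p)\coloneqq\langle G\nabla\Phi\rangle$. A \emph{path} is an absolutely continuous curve $\bar p$ in $\mathcal B$, and its cost is $\int\|\dot{\bar p}-X_\Phi(\bar p)\|_{\bar p}\,dt$. The next lemma is an instance of averaging for control systems (compare \cite{Bombrun2013}), and is proved in Appendix \ref{app:avg}.

\begin{lemma}
Fix $\Phi$, $t_1$ and $w_1$. Let $U=1/\rho+\varepsilon\Phi$ on the planar shell and $0\le\omega\le\varepsilon^2$.

(a) Suppose a trajectory has duration $t_f\le t_1/\varepsilon$, cost $w\le w_1$ and elements $p(t)\in\mathcal B'$. For small $\varepsilon$ there is a path on $[0,\varepsilon t_f]$ with $\bar p(\varepsilon t)=p(t)+O(\varepsilon)$ and cost at most $w+O(\varepsilon)$, uniformly over such trajectories.

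(b) Let $\bar p$ be a piecewise smooth path in $\mathcal B'$ of duration $t_1$ and cost $w_1$, and let $r>0$. For all small $\varepsilon$ there is a trajectory from any state on $\bar p(0)$ with duration $t_1/\varepsilon$, cost at most $w_1+r$, $|a|\le A$, and $|p(t)-\bar p(\varepsilon t)|\le r$.
\label{lem:avg}
\end{lemma}

Call $\Phi$ \emph{realizable} if it is the equatorial restriction of a finite sum of exterior spherical harmonics of degree at least two that are symmetric about the equator.

\begin{lemma}
Every smooth function on the planar shell is a $C^1$ limit of realizable functions. If $\Phi$ is realizable and $\varepsilon$ is small, then $1/\rho+\varepsilon\Phi$ is the equatorial potential of the ball of radius $R$ with a positive, equatorially symmetric polynomial density that is within $O(\varepsilon)$ of a constant.
\label{lem:real}
\end{lemma}
\begin{proof}
The realizable functions are spanned by $\rho^{-l-1}\cos m\theta$ and $\rho^{-l-1}\sin m\theta$, with $l\ge\max(m,2)$ and $l-m$ even. For each $m$ the radial factors are a fixed power of $\rho$ times all polynomials in $\rho^{-2}$. Fourier truncation and the Weierstrass theorem give the first claim. For a spherical harmonic $Y_{lm}$, the density $\rho^lY_{lm}$ on the ball has as exterior potential a nonzero multiple of $\rho^{-l-1}Y_{lm}$, and has total mass zero when $l\ge2$. Adding small multiples of these to the uniform density gives the second claim.
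\end{proof}

\subsection{Potentials with prescribed drift}
We need a solution of the wave equation that decays away from a line and whose flow transports along that line at a known maximal rate.

\begin{lemma}
There are $\psi_j\in C_c^\infty(\mathbb R)$, $j=\pm1,\pm2$, with $\psi_{-j}=\overline{\psi_j}$, such that
\begin{equation}
\psi(\zeta)\coloneqq\sum_j\int\psi_j(\xi)\,e^{ij(\zeta_1+\xi\zeta_2+\sqrt{1+\xi^2}\,\zeta_3)}\,d\xi
\label{eq:psi}
\end{equation}
and $Y\coloneqq(\partial_2\psi,-\partial_1\psi,0)$ have the following properties.
\begin{enumerate}
\item[(i)] $|Y(\zeta)|=O\big((1+|\zeta_2|+|\zeta_3|)^{-1/2}\big)$.
\item[(ii)] $Y$ has an orbit with $\zeta(t)-(t,0,0)$ bounded.
\item[(iii)] There is a smooth function $\chi$, $2\pi$-periodic in $\zeta_1$ and zero for large $|\zeta_2|+|\zeta_3|$, with $Y_1+Y\cdot\nabla\chi\le1$.
\end{enumerate}
\label{lem:wave}
\end{lemma}

The proof is in Appendix \ref{app:wave}. We fix $\psi$ and $\chi$ once and for all.

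Let $\gamma$ be a smooth compact embedded arc in an energy level of $\mathcal B$, parameterized by Lorentz arc length $\sigma$. Complete $e_1=\gamma'$ to a smooth Lorentz orthonormal frame, with $e_2$ tangent to the energy level and $e_3$ timelike with positive third component. A \emph{tube} around $\gamma$ is the image of $\{|y|+|z|\le r_0\}$ under
\begin{equation}
(\sigma,y,z)\mapsto\gamma(\sigma)+ye_2(\sigma)+ze_3(\sigma),
\label{eq:chart}
\end{equation}
where $r_0$ is small enough for this map to be an embedding.

\begin{lemma}
Fix a tube around $\gamma$ and a smooth function $\nu(\sigma)$ vanishing near the ends of $\gamma$. There are smooth functions $\Phi_k$ such that, uniformly on $\mathcal B$ as $k\to\infty$,
\begin{equation}
X_{\Phi_k}=\nu(\sigma)\big(Y_1e_1(\sigma)+Y_2e_2(\sigma)\big)+o(1).
\label{eq:drift}
\end{equation}
Here $Y$ is evaluated at $(k\sigma,ky,kz)$, and the first term is zero outside the tube.
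\label{lem:drift}
\end{lemma}

The proof is in Appendix \ref{app:drift}. The potential has fine grooves along the ellipses $\gamma(\sigma)$. Other ellipses cross the grooves, and the force on them averages out.

\subsection{Choice of the arcs}
Fix $\kappa\in(0,\lambda]$ with $\kappa/v_0\le\min\{\bar V/4,\lambda/(4K)\}$. Let $N\ge3$ be odd, and put $\delta=c_1/N$ for a small constant $c_1$. For $j=0,\dots,N-1$ we define an arc $\gamma_j$ in the level $E=E_0+j\kappa/N$. Use the coordinates $(N/\lambda)(g,v_p-v_0)$, and call the second one the height. The arc
\begin{enumerate}
\item descends from $(j,4N)$ to $(j,N)$;
\item runs through the rows at heights $N,N-1,\dots,0$ of the square $[j-N,j]\times[0,N]$, alternately leftward and rightward with unit steps down between rows, arriving at $(j,0)$;
\item continues to $(j+1,0)$ and ascends to $(j+1,4N)$.
\end{enumerate}
Round each corner within distance $1/4$, using one fixed smooth profile. The parts of the first and last leg at height at least $3N/2$ are the \emph{entry} and the \emph{exit}. The rest is the \emph{core}.

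After magnification by $N$, these arcs have uniformly bounded derivatives and uniformly separated strands. We prolong each by one unit of height at both ends when forming its tube. For small $c_1$, the closed $4\delta$-neighborhoods of the arcs are then disjoint and lie in tubes on which $\nabla\sigma,\nabla y,\nabla z$ are bounded independently of $N$.

Let $b_j\coloneqq\dist(\gamma_j,\gamma_{j+1})$, $B_j\coloneqq\sum_{i<j}b_i$ and $B\coloneqq B_{N-1}$. A pair $(p,p')\in\gamma_i\times\gamma_j$ is \emph{regular} if $j=i+1$, $p$ is on the exit and $p'$ is on the entry.

\begin{lemma}
We have $B\le\kappa/v_0$. If $c_1$ is small, every pair $(p,p')\in\gamma_i\times\gamma_j$ with $i\ne j$ that is not regular satisfies
\begin{equation*}
\dist(p,p')\ge B_j-B_i+4\delta .
\end{equation*}
In particular, each $b_j$ is attained by a regular pair.
\label{lem:sep}
\end{lemma}
\begin{proof}
Start on the exit of $\gamma_j$ at $v_p=v_0+3\lambda$, and raise the energy by $\kappa/N$ as in (F3). This preserves $g$ and raises $v_p$ by less than $\lambda$, so it ends on the entry of $\gamma_{j+1}$. Therefore
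\begin{equation}
b_j\le\frac{\kappa}{N(v_0+3\lambda)},
\label{eq:bj}
\end{equation}
which gives the bound on $B$. If $j<i$, the claim follows from $B_j\le B_i$ and the disjointness of the neighborhoods. If $j>i$, then by \eqref{eq:bj} it suffices to show
\begin{equation}
\dist(p,p')\ge\frac{(j-i)\kappa}{N(v_0+2\lambda)} .
\label{eq:far}
\end{equation}

\emph{Case 1:} One point is on a core. A connecting curve of length at least $\lambda/(2K)$ satisfies the bound by the choice of $\kappa$. A shorter one stays in $\{v_p\le v_0+2\lambda\}$ by (F1), and (F2) applies.

\emph{Case 2:} Neither point is on a core. As the pair is not regular, their values of $Ng/\lambda$ differ by at least $\max\{1,j-i-1\}\ge(j-i)/2$. By (F1), $\dist(p,p')\ge(j-i)\lambda/(2KN)$, which implies \eqref{eq:far}.
\end{proof}

Choose a smooth function $\beta_j(\sigma)\in[0,1]$ on $\gamma_j$ that equals one at heights up to $N$, and zero on the entry, the exit and the prolongations. With $\sigma=0$ at the start of $\gamma_j$, set
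\begin{equation*}
\tau_j\coloneqq\int\beta_j\,d\sigma,\qquad \mathcal T\coloneqq\sum_j\tau_j .
\end{equation*}
Each arc has $N+1$ rows whose Lorentz lengths are bounded below. Thus $\mathcal T\ge c_2N^2$ for a constant $c_2>0$.

\begin{proposition}
There is a constant $C_3$, independent of $N$, such that for every $r\in(0,\delta)$ some realizable $\Phi$ has a drift $X$ with the following properties.
\begin{enumerate}
\item[(i)] $\|X\|\le r$ at distance at least $r$ from all arcs.
\item[(ii)] On the $4\delta$-neighborhood of $\gamma_j$ there is a smooth function $\Theta_j$ with $|\Theta_j-\int_0^\sigma\beta_j|\le r$, with $|\nabla\Theta_j\cdot u|\le C_3\|u\|$ for all vectors $u$, and with $X\cdot\nabla\Theta_j\le1+r$.
\item[(iii)] Every point of the entry of $\gamma_j$ is joined to every point of its exit by a piecewise smooth path in $\mathcal B'$ of duration at most $\tau_j+r$ and cost at most $r$.
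\end{enumerate}
\label{prop:field}
\end{proposition}
\begin{proof}
Choose $r'>0$ so that $\int_{\gamma_j}r'\,d\sigma\le r/2$ for all $j$. Set $\nu_j=1/(\beta_j+r')$ on $\gamma_j$, and cut it off on the prolongations within distance $r/2$ of the ends. Add the potentials that Lemma \ref{lem:drift} gives for the prolonged arcs, and let $k\to\infty$ with $N$ and $r$ fixed. By Lemma \ref{lem:wave}(i), the drift of the $j$th potential tends to zero uniformly at distance at least $r$ from $\gamma_j$. This gives (i).

For (ii), let
\begin{equation*}
\Theta_j\coloneqq\int_0^\sigma\beta_j+k^{-1}\beta_j(\sigma)\chi(k\sigma,ky,kz).
\end{equation*}
Its gradient is bounded by a constant independent of $N$, plus $o(1)$. The covectors $\nabla\sigma,\nabla y,\nabla z$ are dual to $e_1,e_2,e_3$ up to $O(|y|+|z|)$, and $(|y|+|z|)\,|Y(k\sigma,ky,kz)|\to0$ uniformly. Since $0\le\nu_j\beta_j\le1$, Lemma \ref{lem:wave}(iii) gives
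\begin{equation*}
X\cdot\nabla\Theta_j=\nu_j\beta_j(Y_1+Y\cdot\nabla\chi)+o(1)\le1+o(1).
\end{equation*}

For (iii), let $\dot\varsigma=\nu_j(\varsigma)$ run between the parameters of the two points. This takes time at most $\tau_j+r/2$. With the orbit $\zeta$ of Lemma \ref{lem:wave}(ii), take the path whose tube coordinates are $k^{-1}\zeta(k\varsigma(t))$. It stays within $O(1/k)$ of $\gamma_j(\varsigma(t))$, and its velocity is $\nu_j(Y_1e_1+Y_2e_2)+O(1/k)$. By \eqref{eq:drift} its cost is $o(1)$. Segments of length and duration $O(1/k)$ correct its endpoints.

Fix $k$ large, so that the bounds involving $X$ hold with room to spare. They persist under a small uniform change of $X$, so Lemma \ref{lem:real} lets us make the potential realizable.
\end{proof}

Let $p^-$ be the first point of $\gamma_0$ and $p^+$ the last point of $\gamma_{N-1}$.

\begin{proposition}
For each $N$, if $r$ is small enough, the drift of Proposition \ref{prop:field} satisfies the following.

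(a) Some piecewise smooth path in $\mathcal B'$ from $p^-$ to $p^+$ has duration at most $\mathcal T+\delta$ and cost at most $B+\delta/4$.

(b) Let a path start within $r$ of $p^-$, with duration $t_1\le\mathcal T$ and cost at most $B+2\delta$. Then it stays within $\lambda/(2K)$ of the arcs. If it ends within $r$ of $p^+$, then $t_1\ge\mathcal T-3C_3\delta$.
\label{prop:cliff}
\end{proposition}
\begin{proof}
In this proof $O(r)$ may depend on $N$. For (a), alternate the paths of Proposition \ref{prop:field}(iii) with nearly shortest curves between the regular pairs that attain $b_j$. These curves lie in $\mathcal B'$ by (F1). Traversed quickly, they take arbitrarily little time, and their cost is arbitrarily close to their length.

For (b), let $\mathcal N_j$ be the closed $r$-neighborhood of $\gamma_j$. By Proposition \ref{prop:field}(i), any part of the path outside $\bigcup_j\mathcal N_j$ has length at most its cost plus $r\mathcal T$. Its distance from the arcs is thus at most $B+2\delta+O(r)$, which is below $\lambda/(2K)$ for small $c_1$ and $r$.

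Suppose the path ends within $r$ of $p^+$. A \emph{hop} is a maximal time interval outside $\bigcup_j\mathcal N_j$ whose endpoints lie in different neighborhoods. Each hop has length at least $2\delta$, so the number of hops is bounded independently of $r$. Assign to each hop a pair of nearest points on its two arcs. The differences $B_j-B_i$ over all hops sum to $B$. If $m$ of the pairs are not regular, Lemma \ref{lem:sep} shows that the hops cost at least
\begin{equation*}
B+4m\delta-O(r).
\end{equation*}
Hence $m=0$. The path visits the arcs in order, and the $N$ pieces left after deleting the hops cost at most $2\delta+O(r)$ in total.

The $j$th piece starts within $r$ of the entry of $\gamma_j$, ends within $r$ of its exit, and meets no other $\mathcal N_i$. It therefore stays within $2\delta+O(r)<4\delta$ of $\gamma_j$. Along it, $\Theta_j$ increases by $\tau_j+O(r)$, while
\begin{equation*}
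\tfrac{d}{dt}\Theta_j(\bar p)\le1+r+C_3\|\dot{\bar p}-X(\bar p)\| .
\end{equation*}
Summing over $j$ gives $\mathcal T\le t_1+2C_3\delta+O(r)$.
\end{proof}

\subsection{Trajectory reconstruction}
\emph{Proof of Theorem \ref{thm:sharp}:}
Let $N\ge3$ be the least odd integer with $\eta c_2N^2>(3C_3+2)c_1/N$. Then
\begin{equation}
\eta\mathcal T>(3C_3+2)\delta,\qquad \delta\ge c\,\eta^{1/3}
\label{eq:N}
\end{equation}
for a constant $c>0$. Fix $r$ and $\Phi$ as in Proposition \ref{prop:cliff}. Let $x_0$ be a state on the ellipse $p^-$; its speed is below $\sqrt{2/\rho_{\min}}$. Let $\mathcal C$ be a ball around a state on $p^+$, so small that all its states have elements within $r/2$ of $p^+$. For large $T$, put $\varepsilon=(\mathcal T+2\delta)/T$. Take the asteroid of Lemma \ref{lem:real}, with any spin $\omega\in[0,\varepsilon^2]$.

By Proposition \ref{prop:cliff}(a) and Lemma \ref{lem:avg}(b), the spacecraft can reach elements as close to $p^+$ as we wish within time $T-\delta/\varepsilon$, at cost at most $B+\delta/2$. It then coasts for at most one turn of $\theta$. This takes bounded time, changes the elements by $O(\varepsilon)$, and brings it into $\mathcal C$. For small $c_1$ we obtain
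\begin{equation*}
V(T)\le B+\delta/2\le\bar V/2 .
\end{equation*}

Suppose that an admissible trajectory has $t_f\le(1-\eta)T$ and cost at most $B+3\delta/2$. By \eqref{eq:N},
\begin{equation}
\varepsilon t_f\le\mathcal T+2\delta-\eta\mathcal T<\mathcal T-3C_3\delta .
\label{eq:short}
\end{equation}
Apply Lemma \ref{lem:avg}(a) until $t_f$ or until the elements first reach $\partial\mathcal B'$. For large $T$ the resulting path satisfies the hypotheses of Proposition \ref{prop:cliff}(b). By (F1) it keeps a fixed distance from $\partial\mathcal B'$, so the elements never reach that boundary. The path then has duration $\varepsilon t_f$ and ends within $r$ of $p^+$, and Proposition \ref{prop:cliff}(b) contradicts \eqref{eq:short}. Therefore
\begin{equation*}
V\big((1-\eta)T\big)\ge B+\tfrac32\delta\ge V(T)+c\,\eta^{1/3}.\tag*{$\blacksquare$}
\end{equation*}

\section{Conclusion}
For long transfers of bounded cost, the time--propellant front obeys a H\"older bound in the relative change of the deadline, uniformly in the horizon. In the planar model the exponent $1/3$ cannot be improved over the class of asteroids considered. The examples are worst cases: they spin slowly, and their gravity harmonics and target radius depend on $\eta$. We do not know the best exponent when the spin is bounded away from zero. The construction does not control the field off the equatorial plane, so it also leaves open whether the spatial exponent $1/5$ is sharp.

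\appendices
\section{Proof of Lemma \ref{lem:bridge}}\label{app:bridge}
\begin{proof}
We may assume $\delta$ is small, since otherwise $[C_1\delta,b_*]$ is empty for large $C_1$. For $t\in[0,\sigma]$, let $q_1(t)$ and $q_2(t)$ be the positions of $\phi^tx(t')$ and $\phi^{t-\sigma}x(t'')$. They differ by $O(\delta)$ in $C^2$. By quietness and \eqref{eq:voc}, integrated once, their distances from the shell are at most $\delta t^2$ and $\delta(\sigma-t)^2$, respectively.

Blend them with a fixed cutoff into a curve $q_3$ that equals $q_1$ on the first third of $[0,\sigma]$ and $q_2$ on the last third. Put $\varpi(t)=t^2(\sigma-t)^2$, and let $\bar\rho$ and $D$ be the middle radius and the half-width of the shell. For a constant $C'$,
\begin{equation*}
\big||q_3|-\bar\rho\big|\le D(1+C'\delta\varpi).
\end{equation*}
Keep the direction of $q_3$ and change its radius to $\bar\rho+(1-C'\delta\varpi)(|q_3|-\bar\rho)$. The resulting curve $q_4$ lies in the shell, has the required end positions and velocities, and is within $O(\delta)$ of $q_1$ in $C^2$.

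Rotate $q_4(t)$ by the angle $\mu\varpi(t)$ about a fixed axis through the origin perpendicular to $q_4(\sigma/2)$. For $d=2$ use the spin axis. This preserves the radius and the end states. The acceleration $a$ defined by \eqref{eq:dyn} is $O(\delta+\mu)$. Fix a small constant $\mu_0>0$ such that $|a|\le A$ for $0\le\mu\le\mu_0$. At $\mu=0$ the cost is at most $C_1\delta$. At $\mu=\mu_0$ the midpoint differs from $q_1(\sigma/2)$ by at least a positive constant, so by \eqref{eq:voc} the cost is at least a constant $b_*>0$. The cost is continuous in $\mu$ and takes all intermediate values.
\end{proof}

\section{Proof of Lemma \ref{lem:avg}}\label{app:avg}
\begin{proof}
The Coriolis and centrifugal terms are $O(\varepsilon^2)$, so
\begin{equation*}
\dot p=G\big(a+\varepsilon\nabla\Phi+O(\varepsilon^2)\big),\qquad\dot\theta=L/\rho^2 .
\end{equation*}
Since $G\nabla\Phi-X_\Phi$ has zero time average, it equals $(L/\rho^2)\partial_\theta Z$ for a smooth periodic $Z(p,\theta)$. Define $\bar p(\varepsilon t)=p-\varepsilon Z$. Then
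\begin{equation*}
\tfrac{d}{dt}\bar p(\varepsilon t)=\varepsilon X_\Phi(\bar p)+G(\bar p,\theta)a+O(\varepsilon|a|+\varepsilon^2).
\end{equation*}
As $\|G(\bar p,\theta)a\|_{\bar p}\le|a|$, integration gives (a).

For (b), let $u=\dot{\bar p}-X_\Phi(\bar p)$. At each time, $u$ is a finite sum $\sum_iG(\bar p,\theta_i)a_i$ with $\sum_i|a_i|\le\|u\|$. Spread these impulses over short ranges of $\theta$, and patch in time with a partition of unity. For any $r'>0$ this gives a smooth $\hat a(t,\theta)$ such that, along $\bar p$,
\begin{equation*}
\int|\langle G\hat a\rangle-u|\,dt\le r',\qquad\int\langle|\hat a|\rangle\,dt\le w_1+r' .
\end{equation*}
The Lipschitz constants of $\langle G\hat a\rangle$ and $\langle|\hat a|\rangle$ in $p$ are $O(\langle|\hat a|\rangle)$. By Gronwall's lemma, the solution of
\begin{equation*}
\dot p=X_\Phi+\langle G\hat a\rangle,\qquad\dot w=\langle|\hat a|\rangle
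\end{equation*}
from $(\bar p(0),0)$ stays within $O(r')$ of $\bar p$ and has $w(t_1)\le w_1+O(r')$. Fix $r'$ small and apply the thrust $a=\varepsilon\hat a(\varepsilon t,\theta)$. Then $|a|\le A$ for small $\varepsilon$. The same change of variables as above, now applied to $(p,w)$, and Gronwall's lemma show that the trajectory stays within $O(\varepsilon)$ of this averaged solution up to time $t_1/\varepsilon$.
\end{proof}

\section{Proof of Lemma \ref{lem:wave}}\label{app:wave}
We use van der Corput's lemma \cite[Ch.~VIII]{Stein1993}: if a smooth real phase satisfies $|\varphi''|\ge\Lambda$ on an interval, then
\begin{equation}
\Big|\int He^{i\varphi}\Big|=O\Big(\Lambda^{-1/2}\big(\sup|H|+\textstyle\int|H'|\big)\Big)
\label{eq:vdc}
\end{equation}
with an absolute constant.

\begin{proof}
Property (i) holds for any choice of the $\psi_j$. If $|\zeta_2|\ge2|\zeta_3|$, integrate by parts in the derivatives of \eqref{eq:psi}. Otherwise apply \eqref{eq:vdc}.

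The function
\begin{multline*}
(\zeta_2-\sin\zeta_1)(1+2\zeta_2\sin\zeta_1)\\
=(2\zeta_2^2-1)\sin\zeta_1+\zeta_2\cos2\zeta_1
\end{multline*}
vanishes on the curve $\zeta_2=\sin\zeta_1$, where its $\zeta_2$-derivative is positive. Cut it off outside $|\zeta_2|\le2$. By Fourier inversion, the result has the form \eqref{eq:psi} at $\zeta_3=0$, with Schwartz functions $\psi_j$. Truncating these far out changes it arbitrarily little in $C^1$. We obtain a $\psi$ whose zero set at $\zeta_3=0$ contains a periodic graph over $\zeta_1$ on which $\partial_2\psi>0$.

On $\mathcal Z=(\mathbb R/2\pi\mathbb Z)\times\mathbb R^2$, this graph is a closed orbit of $Y$ along which $\zeta_1$ increases by $2\pi$. Call such orbits \emph{winding}. The infimum $P_0$ of their periods is positive because $Y$ is bounded. Those of period at most $2P_0$ have bounded length and meet $\{|Y|\ge\pi/P_0\}$, so by (i) they lie in a compact set. Hence the union $\mathcal M$ of the winding orbits of period $P_0$ is nonempty and compact. Scale $\psi$ so that $P_0=2\pi$. This gives (ii).

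For (iii), write $\phi_Y^t$ for the flow of $Y$. If $F$ is smooth and $P>0$ is smooth and constant on orbits, then $I_PF\coloneqq\int_0^P(1-t/P)F\circ\phi_Y^t\,dt$ satisfies
\begin{equation}
F+Y\cdot\nabla I_PF=\frac1P\int_0^PF\circ\phi_Y^t\,dt .
\label{eq:cob}
\end{equation}
Each orbit in $\mathcal M$ is a regular level curve of the first integrals $(\psi,\zeta_3)$. Thus $\mathcal M$ has a neighborhood consisting of winding orbits, with smooth period $P\ge2\pi$. Take $\chi_1\in C_c^\infty(\mathcal Z)$ equal to $I_PY_1$ on a smaller invariant open neighborhood $\mathcal N$. Then $F\coloneqq Y_1+Y\cdot\nabla\chi_1$ equals $2\pi/P\le1$ on $\mathcal N$.

Compactify $\mathcal Z\setminus\mathcal N$ by a fixed point at infinity, where $F$ extends continuously by zero. Each cylinder $\{\zeta_3=\text{const}\}$ embeds in the plane. By Poincar\'e recurrence and the Poincar\'e-Bendixson theorem, every ergodic probability measure is therefore carried by a fixed point or a closed orbit. The mean of $F$ on a closed orbit equals that of $Y_1$. It is below one on winding orbits outside $\mathcal M$, and at most zero on all other closed orbits and at fixed points.

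The maximum of $\int F$ over invariant probability measures on this compact space is attained at an ergodic measure, so it is below one. Weak limits of long orbit averages are invariant. Hence, for a large constant $P$, the right side of \eqref{eq:cob} is below one throughout $\mathcal Z\setminus\mathcal N$ (a standard step in ergodic optimization \cite{Jenkinson2006}). On $\mathcal N$ it is at most one.

Thus $\chi_2=\chi_1+I_PF$ satisfies $Y_1+Y\cdot\nabla\chi_2\le1$ everywhere. Both $\chi_2$ and $\nabla\chi_2$ are bounded, because all derivatives of $\psi$ are. Since $Y\to0$ at infinity, cutting $\chi_2$ off far enough out preserves the inequality.
\end{proof}

\section{Proof of Lemma \ref{lem:drift}}\label{app:drift}
\begin{proof}
Constants here may depend on $\gamma$, its tube and $\nu$.

\emph{Step 1: The drift.} Write $\Phi=\rho^{-2}F(1/\rho,\theta)$ and
\begin{equation*}
\Psi(p)\coloneqq\int_0^{2\pi}F(n_\theta\cdot p,\theta)\,d\theta .
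\end{equation*}
Since $dt=\rho^2d\theta/L$, the average $\langle\Phi\rangle$ is $\Psi$ times a smooth positive function of $p$. The $i$th component of $G\nabla\Phi$ is the Poisson bracket $\{\Phi,p_i\}$. The Hamiltonian flow of $p_i$ commutes with the Kepler flow and preserves its period, so $\langle\{\Phi,p_i\}\rangle=\{\langle\Phi\rangle,p_i\}$. The brackets $\{p_l,p_i\}$ are first integrals, hence functions of $p$. Their antisymmetric matrix annihilates $\nabla E$, and it is nonzero because $L$ rotates $(p_1,p_2)\neq0$. Consequently
\begin{equation}
X_\Phi=\Pi(p)\nabla\Psi+O(|\Psi|)
\label{eq:poisson}
\end{equation}
for a smooth matrix $\Pi$ independent of $\Phi$. At $\gamma(\sigma)$ it equals $\alpha(\sigma)(e_1e_2^T-e_2e_1^T)$, with $\alpha$ smooth and nonzero.

\emph{Step 2: The potential.} The covector $n_\theta$ is null, so $(n_\theta\cdot e_1)^2+(n_\theta\cdot e_2)^2=(n_\theta\cdot e_3)^2$, and $n_\theta\cdot e_3>0$. On the arc of directions where $n_\theta\cdot e_1>0$,
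\begin{equation*}
\xi(\sigma,\theta)\coloneqq\frac{n_\theta\cdot e_2}{n_\theta\cdot e_1},\qquad\frac{n_\theta\cdot e_3}{n_\theta\cdot e_1}=\sqrt{1+\xi^2}.
\end{equation*}
A change of Lorentz frame is a diffeomorphism of the circle of null directions, so $\theta\mapsto\xi$ maps this arc diffeomorphically onto $\mathbb R$.

The statement is linear in $\nu$. By a partition of unity, we may assume that $\supp\nu$ lies in the interior of a short compact interval $I$, itself interior to the parameter interval. We can then choose a compact arc $J$ of directions such that $n_\theta\cdot e_1(\sigma)>0$ on $I\times J$, and such that the interior of $\xi(\sigma,J)$ contains every $\supp\psi_j$ for all $\sigma\in I$. The map $(\sigma,\theta)\mapsto(n_\theta\cdot\gamma(\sigma),\theta)$ embeds $I\times J$. Define
\begin{gather*}
F(n_\theta\cdot\gamma(\sigma),\theta)\coloneqq\frac1k\sum_jH_j(\sigma,\theta)e^{ijk\sigma},\\
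H_j\coloneqq\frac{\nu}{\alpha}\,\psi_j(\xi)\,|\partial_\theta\xi| ,
\end{gather*}
and $F=0$ elsewhere. This gives a smooth real $\Phi_k$. For $\theta\in J$, let $S=S(p,\theta)\in I$ solve $n_\theta\cdot(p-\gamma(S))=0$. Then $\Psi=O(1/k)$, and up to $O(1/k)$,
\begin{equation}
\nabla\Psi=\sum_jij\int_JH_j(S,\theta)\frac{n_\theta}{n_\theta\cdot e_1(S)}e^{ijkS}d\theta ,
\label{eq:grad}
\end{equation}
where the integrand is zero if $S$ does not exist.

Let $D$ be the Euclidean distance from $p$ to $\gamma(I)$, attained at $\gamma(\sigma_0)$. Since $n_\theta\cdot e_1$ is bounded below, $S-\sigma_0=O(D)$. Thus $|p-\gamma(S)|$ is comparable to $D$. Fix a large number $\Lambda$.

\emph{Step 3: The case $D\ge\Lambda/k$.} Let primes denote derivatives in $\theta$. Differentiating the equation for $S$ gives
\begin{align*}
(n_\theta\cdot e_1(S))S'&=n_\theta'\cdot(p-\gamma(S)),\\
(n_\theta\cdot e_1(S))S''&=n_\theta''\cdot(p-\gamma(S))+O(|S'|),
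\end{align*}
and $S',S'',S'''=O(D)$. The vectors $n_\theta,n_\theta',n_\theta''$ have determinant one, so $|S'|+|S''|\ge4c'D$ for some $c'>0$.

Cut $J$ into a fixed number of short intervals. On each one that meets the support of the integrand, $S$ is defined throughout, and either $|S'|\ge c'D$ throughout or $|S''|\ge c'D$ throughout. Integration by parts or \eqref{eq:vdc} bounds \eqref{eq:grad} by $O(\Lambda^{-1/2})$. The first term of \eqref{eq:drift} has the same bound by Lemma \ref{lem:wave}(i), since $D=O(|y|+|z|)$ wherever $\nu(\sigma)\ne0$.

\emph{Step 4: The case $D\le\Lambda/k$.} For large $k$, the point $p$ has tube coordinates with $y,z=O(\Lambda/k)$. If $\sigma$ is near an end of $I$, then both $X_{\Phi_k}(p)$ and $\nu(\sigma)$ vanish. Otherwise $S$ exists for all $\theta\in J$, and
\begin{equation*}
S=\sigma+\xi y+\sqrt{1+\xi^2}\,z+O(\Lambda^2/k^2),
\end{equation*}
with $\xi=\xi(\sigma,\theta)$. Insert this in \eqref{eq:grad} and change variables from $\theta$ to $\xi$. For $l=1,2$ we obtain
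\begin{equation*}
e_l(\sigma)\cdot\nabla\Psi=\frac{\nu(\sigma)}{\alpha(\sigma)}\,\partial_l\psi(k\sigma,ky,kz)+O(\Lambda^2/k).
\end{equation*}
By \eqref{eq:poisson}, the error in \eqref{eq:drift} is therefore $O(\Lambda^{-1/2}+\Lambda^2/k)$ on all of $\mathcal B$. Letting $k\to\infty$ and then $\Lambda\to\infty$ completes the proof.
\end{proof}

\end{document}
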